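\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\title{Noisy fitting of ODE solutions: a short proof of the least
squares rates, without covering numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu and Mirzaei bounded the mean squared error of least squares over
the solutions of $y'=f(y)$ and $y'=f(x,y)$, where $f$ has smoothness
$\beta+1$. Their argument passes through factorial bounds on
derivatives, covering numbers, chaining and concentration. We give a
proof that needs none of these. On a short interval, replacing $f$ by
its Taylor polynomial makes the solution analytic, and hence close to
a polynomial. One orthogonal decomposition then bounds the error. We
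obtain: (1) all the least squares bounds of their main theorem, with
constants independent of $\beta$, under weaker conditions on the sample
size and the noise; (2) the matching minimax lower bound for well
spread designs; (3) as a by-product, covering number bounds with the
sharp dependence on $\beta$, which correct one of their intermediate
results.
\end{abstract}

\section{Introduction}

In epidemiology, economics and the physical sciences, a trajectory $y$
of an ordinary differential equation (ODE) is often observed only
through noisy samples
\begin{equation}
Y_i=y(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\label{model}
\end{equation}
at fixed design points. Fitting a curve to these samples is a step in
many procedures for estimating the equation \cite{LW,Ramsay}. Given a
class $\Pi$ that contains $y$, the least squares fit is
\begin{equation}
\hat y\in\arg\min_{z\in\Pi}\sum_{i=1}^n\bigl(Y_i-z(x_i)\bigr)^2.\label{ls}
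\end{equation}

Zhu and Mirzaei \cite{ZM} studied (\ref{ls}) when $\Pi$ consists of the
solutions of first order ODEs with smooth right-hand side $f$. Their
results lead up to \cite[Theorem 3.3]{ZM}, which we call their main
theorem. It bounds the mean squared error, and shows that the minimax
rate is reached once $n$ exceeds a threshold that depends on the
smoothness. The proof first shows, by a combinatorial induction, that
the derivatives of $y$ grow at most factorially. It then adapts the
covering argument of Kolmogorov and Tikhomirov \cite{KT}, in one and in
two variables, and transfers covers from equations to solutions by
Gronwall's inequality. Finally it invokes Dudley's integral, a
localized concentration theorem and a Fano-type lower bound from
\cite{Wain}.

Zhu \cite{Zhu} later revisited the smooth classes that arise in this
argument and refined their entropy bounds. That work also obtains rates
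through empirical process theory and Fano's inequality. The papers
\cite{PB,Schotz,SS} concern recovery of the equation rather than the
solution. We know of no proof of the main theorem that avoids entropy,
and so we ask:
\begin{itemize}
\item \textbf{\textit{(Question)}} \textit{Can the least squares rates
be derived directly from the equation, with constants that do not
depend on the smoothness?}
\end{itemize}
Two short arguments answer this question.
\begin{itemize}
\item \textbf{\textit{(Lemma 2.1)}} \textit{If a class is well
approximated by nested linear spaces, then projecting the noise onto
these spaces bounds the least squares error.}
\item \textbf{\textit{(Lemma 3.1)}} \textit{ODE solutions are well
approximated by piecewise polynomials. The point is to expand $f$
rather than $y$. In Taylor's formula for $y$, the growth of the
derivatives cancels the factorial in the remainder. In Taylor's formula
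for $f$, that factorial survives.}
\end{itemize}
These lemmas give three of the four bounds in the main theorem, as well
as its sample size threshold. The fourth bound is special to autonomous
equations and follows from Lemma 3.2. Minimax optimality follows from
Lemma 3.3. Theorem 3.1 collects the conclusions. No result of \cite{ZM}
is used.

The tools are classical. Dyadic decomposition along approximating
subspaces is familiar from Banach space theory \cite{Pisier}, and
\cite{WFW} relates least squares to Kolmogorov widths for ellipsoids.
Local Taylor expansion of $f$ is used in algorithms for initial value
problems, for example by Kacewicz \cite{Kac}. The doubling inequality
behind Lemma 3.2 belongs to the theory of Bernstein classes \cite{RY},
and we exploit it by the usual Blaschke and Harnack argument (compare
\cite[Section 3]{GSV}). The lower bound uses Assouad's hypercube method
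\cite{Tsy}, and the passage from approximation to covering numbers
follows Lorentz \cite{Lor}.

\section{A general upper bound on the least squares error}

\textbf{General notation}. A function is identified, when convenient,
with its vector of values at the design points. Put
$\langle g,h\rangle_n=\frac1n\sum_i g(x_i)h(x_i)$, and let $|\cdot|_n$
and $\dist_n$ be the associated norm and distance. The
$\delta$-covering number in the supremum norm is $N_\infty(\delta,\cdot)$.
The symbols $\precsim$, $\succsim$ and $\asymp$ hide universal
constants, which in particular do not depend on the smoothness. When
such a symbol occurs in a hypothesis, the constant in the conclusion
may depend on the constant assumed.

Unless we say otherwise, the $\varepsilon_i$ are only assumed to be
centered and uncorrelated, with variance $\sigma^2$. We write
\[
T=n/\sigma^2.
\]

\head{Lemma 2.1.} \textit{Let $V_0\subseteq V_1\subseteq\cdots$ be
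subspaces of $\mathbb R^n$ with $\dim V_j\le 2^jd$, and let
$\delta\ge0$. Suppose that every $w=z-y$ with $z\in\Pi$ satisfies
\[
\dist_n(w,V_j)\le 2^{-j}\bigl(\delta+|w|_n\bigr)\qquad\text{for all }j\ge0.
\]
Then $\E|\hat y-y|_n^2\le 2\delta^2+400\,d/T$.}

\medskip
See Section \ref{pf:ls} for the proof. The class $\Pi$ need not be
convex or star-shaped.

\section{First order ODEs with a smooth right-hand side}

\textbf{Problem setup}. As in \cite{ZM}, fix an integer $\beta\ge0$ and
numbers $C_0,b>0$, and put $\alpha=\min\{1,b\}$ and
$\overline C=C_0+b$. Let $\mathcal F$ be the class of $C^\beta$
functions on $[0,1]\times[-\overline C,\overline C]$ whose partial
derivatives of orders $0,\dots,\beta$ are bounded by $1$ in absolute
value, those of order $\beta$ being $1$-Lipschitz for the maximum norm.
Let $\Y$ be the class of solutions on $[0,\alpha]$ of
\[
y'(x)=f(x,y(x)),\qquad |y(0)|\le C_0,\qquad f\in\mathcal F.
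\]
Let $\Y^a\subseteq\Y$ be the autonomous subclass, for which $f$ does
not depend on $x$. The design points lie in $[0,\alpha]$. For
$\gamma\in\{0,\dots,\beta\}$ we write
\[
s=\gamma+2,\qquad m=T^{\frac1{2s+1}},\qquad\text{so that}\qquad
\frac mT=m^{-2s}=\Bigl(\frac{\sigma^2}{n}\Bigr)^{\frac{2(\gamma+2)}{2(\gamma+2)+1}}.
\]

\subsection{A summary of the theorem of Zhu and Mirzaei}\label{summary}

Put $\ell_\gamma=\log\prod_{i=0}^\gamma i!$ and
\begin{align*}
\M_1^a(\gamma)&=T^{-1}\max\bigl\{\ell_\gamma,\,1,\,T^{\frac1{2\gamma+5}}\bigr\},&
\M_2^a(\gamma)&=T^{-1}\max\bigl\{\gamma\vee1,\,T^{\frac1{2\gamma+3}}\bigr\},\\
\M_1(\gamma)&=T^{-1}\max\bigl\{\ell_\gamma,\,\gamma^2\vee1,\,T^{\frac1{2\gamma+5}}\bigr\},&
\M_2(\gamma)&=T^{-1}\max\bigl\{\gamma^2\vee1,\,T^{\frac1{\gamma+2}}\bigr\}.
\end{align*}
For Gaussian noise, and under side conditions that entail
$\overline C\precsim1$ and $T\succsim1$, \cite[Theorem 3.3]{ZM} makes
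the following assertions. Each upper bound there has an additional
positive exponential term, which we will not need.
\begin{enumerate}
\item[(i)] For $\Pi=\Y^a$, the risk $\E|\hat y-y|_n^2$ is
$\precsim\min\{\M_1^a(\gamma_1),\M_2^a(\gamma_2)\}$, for certain
optimized $\gamma_1,\gamma_2\in\{0,\dots,\beta\}$.
\item[(ii)] For $\Pi=\Y$, the same holds with $\M_1$ and $\M_2$.
\item[(iii)] In both cases the risk is $\precsim m/T$ if
\begin{equation}
T\succsim\bigl(\gamma\sqrt{\log(\gamma\vee1)}\bigr)^{4\gamma+10}.\label{threshold}
\end{equation}
\item[(iv)] If (\ref{threshold}) holds with $\gamma=\beta$, then the
rate $m/T$ is minimax optimal over $\Y$.
\end{enumerate}

Assertion (iv) is obtained in \cite{ZM} from the standard lower bound
for regression on $[0,1]$, with the design left implicit. Some
assumption is necessary: if all the $x_i$ coincide, the sample mean has
risk $1/T$. We make the assumption explicit, and use it only for the
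lower bound.

\head{Definition} (well spread design). The design is \textit{well
spread} if $\alpha\succsim1$ and every interval
$(x,x']\subseteq[0,\alpha]$ of length at least $\alpha/(m+2)$ contains
$\succsim n(x'-x)/\alpha$ design points. The last condition holds, for
example, if $x_i=i\alpha/n$ and $n\ge m+2$.

\subsection{Results for the solution classes}

\subsubsection{Nonasymptotic bounds on approximation errors}

Divide $[0,\alpha]$ into $6N$ equal intervals, called cells, assigning
each division point to the cell on its right. Let $V(N,D)$ be the space
of functions that agree on each cell with a polynomial of degree less
than $D$. It has dimension $6ND$ and is contained in $V(2N,D)$.

\head{Lemma 3.1} (nonautonomous ODE). \textit{If $y\in\Y$ and $N\ge s$,
then some $Q\in V(N,2s)$ satisfies $|y-Q|\le2(sN)^{-s}$ on $[0,\alpha]$.}

\medskip
For autonomous equations we can use fewer cells, at the cost of a
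relative error that Lemma 2.1 tolerates.

\head{Lemma 3.2} (autonomous ODE). \textit{If $w=z-y$ with
$y,z\in\Y^a$, and $N\ge4$, then some $Q\in V(N,90s)$ satisfies
$|w-Q|\le4(sN)^{-s}+|w|/N$ at every point of $[0,\alpha]$.}

\medskip
For the lower bound, divide $[0,\alpha]$ instead into $N$ equal blocks,
and each block into $4s$ equal subintervals. Let $E_N$ be the space of
functions that on each block, rescaled to $t\in[0,1]$, have the form
$t^s(1-t)^sq(t)$ with $q$ a polynomial of degree less than $s$. It has
dimension $sN$.

\head{Lemma 3.3} (separable ODEs). \textit{Let $s=\beta+2$ and
$C_1=864e$. Suppose that $\varphi\in E_N$ and that each of the $4sN$
subintervals contains a point where $|\varphi|\le A$. Then
$|\varphi^{(k)}|\le A(C_1sN/\alpha)^s$ on each block for $0\le k\le s$.
If $A\le(\alpha/(C_1sN))^s$, then $\varphi\in\Y$.}

\medskip
These lemmas are proved in Sections \ref{pf:non}--\ref{pf:sep}.

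\subsubsection{Implications for noisy fitting}

\textbf{Theorem 3.1.} \textit{Let $\gamma\in\{0,\dots,\beta\}$.}
\begin{enumerate}
\item[(a)] \textit{If $y\in\Pi\subseteq\Y$, then
$\E|\hat y-y|_n^2\precsim(s^2+m)/T$.}
\item[(b)] \textit{If $y\in\Pi\subseteq\Y^a$, then
$\E|\hat y-y|_n^2\precsim(s+m)/T$.}
\item[(c)] \textit{Let $\gamma=\beta$ and $m\succsim s^2$. If the
noise is i.i.d.\ Gaussian and the design is well spread, then
\[
\inf_{\tilde y}\sup_{y\in\Y}\E|\tilde y-y|_n^2\succsim m/T,
\]
where the infimum is over all estimators.}
\end{enumerate}

See Section \ref{pf:main} for the proof. Let us check that Theorem 3.1
contains all four assertions of Section \ref{summary}. We have
\[
s\le3(\gamma\vee1),\qquad s^2\precsim\ell_\gamma\vee1,\qquad
m\le1\vee T^{\frac1{2\gamma+3}}\le1\vee T^{\frac1{\gamma+2}}.
\]
So for every $\gamma$, part (a) gives the bounds $\M_1^a$, $\M_1$ and
$\M_2$, and part (b) gives $\M_2^a$. This proves (i) and (ii). For
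$\gamma\ge2$, condition (\ref{threshold}) gives
$m\succsim\gamma^2\log\gamma\succsim s^2$. For $\gamma\le1$, the bound
$m\succsim s^2$ follows from $T\succsim1$. Hence (a) implies (iii), and
(a) and (c) together imply (iv). (When $T<1$, assertion (iii) is
trivial, because the risk is at most $4\overline C^2$.)

\head{Remark}. The rate $m/T$ holds as soon as $T\ge s^{4s+2}$, so the
logarithm in (\ref{threshold}) can be dropped. For autonomous equations
$T\ge s^{2s+1}$ suffices. This is the threshold found in \cite{Zhu} for
the standard class of functions with $s$ bounded derivatives.

\subsubsection{Implications for covering numbers}

Covering numbers play no part in Theorem 3.1, but the same lemmas
determine their order.

\head{Corollary 3.1.} \textit{For all $\gamma\in\{0,\dots,\beta\}$ and
$\delta>0$,
\[
\log N_\infty(\delta,\Y)\precsim s\,\delta^{-1/s}+s^2\log(2+\overline C/\delta),
\]
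and the same holds for $\Y^a$. If $s=\beta+2$ and
$\delta\le(\alpha/(4C_1s))^s$, then
$\log N_\infty(\delta,\Y)\succsim\alpha\,s\,\delta^{-1/s}$.}

\medskip
See Section \ref{pf:cover} for the proof. The bound printed in
\cite[Theorem 3.2]{ZM} would give, for $s=\beta+2$,
\[
\limsup_{\delta\to0}\,\delta^{1/s}\log N_\infty(\delta,\Y)\le\alpha\,5^{1/s}\log4.
\]
It therefore fails for large $\beta$. The factor $s$ is lost in
\cite[Lemma A.1]{ZM}, where a count of the possible values of one
rounded derivative is applied to the whole vector of derivatives.
Theorem 3.1 shows that the main theorem nevertheless holds with
constants independent of $\beta$.

\section{Conclusion}

The least squares rates of Zhu and Mirzaei follow from a local Taylor
expansion of the equation and an orthogonal decomposition of the error.
The upper bounds hold for every design and use only second moments of
the noise. We have not tried to optimize the term $s^2$ in Theorem
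3.1(a), and we leave open the exact sample size at which the
nonautonomous class reaches the classical rate.

\begin{thebibliography}{99}
\bibitem{GSV} M. Goldstein, W. Schlag and M. Voda. Cartan covers and
doubling Bernstein type inequalities on analytic subsets of
$\mathbb C^2$. arXiv:1609.09164.
\bibitem{Kac} B. Kacewicz. Improved bounds on the randomized and
quantum complexity of initial-value problems. arXiv:quant-ph/0405018.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov.
$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function
spaces. \textit{Uspekhi Mat. Nauk} 14 (1959), 3--86.
\bibitem{LW} H. Liang and H. Wu. Parameter estimation for differential
equation models using a framework of measurement error in regression
models. \textit{J. Amer. Statist. Assoc.} 103 (2008), 1570--1583.
\bibitem{Lor} G. G. Lorentz. Metric entropy and approximation.
\textit{Bull. Amer. Math. Soc.} 72 (1966), 903--937.
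\bibitem{PB} Y. Pan and H. B\"olcskei. Recovering governing equations
from solution data: identifiability bounds for linear and nonlinear
ODEs. arXiv:2606.27285.
\bibitem{Pisier} G. Pisier. \textit{The Volume of Convex Bodies and
Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{Ramsay} J. O. Ramsay, G. Hooker, D. Campbell and J. Cao.
Parameter estimation for differential equations: a generalized
smoothing approach. \textit{J. R. Stat. Soc. B} 69 (2007), 741--796.
\bibitem{RY} N. Roytwarf and Y. Yomdin. Bernstein classes.
\textit{Ann. Inst. Fourier} 47 (1997), 825--858.
\bibitem{Schotz} C. Sch\"otz. Nonparametric estimation of ordinary
differential equations: snake and stubble. \textit{Bernoulli} 32
(2026), 1880--1906.
\bibitem{SS} C. Sch\"otz and M. Siebel. Lower bounds for nonparametric
estimation of ordinary differential equations. arXiv:2407.14993.
\bibitem{Tsy} A. B. Tsybakov. \textit{Introduction to Nonparametric
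Estimation}. Springer, 2009.
\bibitem{Wain} M. J. Wainwright. \textit{High-Dimensional Statistics:
A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.
\bibitem{WFW} Y. Wei, B. Fang and M. J. Wainwright. From Gauss to
Kolmogorov: localized measures of complexity for ellipses.
arXiv:1803.07763.
\bibitem{Zhu} Y. Zhu. Phase transitions in nonparametric regressions.
arXiv:2112.03626.
\bibitem{ZM} Y. Zhu and M. Mirzaei. Classes of ODE solutions:
smoothness, covering numbers, implications for noisy function fitting,
and the curse of smoothness phenomenon. arXiv:2011.11371, draft of
March 2021.
\end{thebibliography}

\appendix
\part*{Supplementary materials}

\section{Proofs of the main results}

\subsection{Lemma 2.1}\label{pf:ls}

\textbf{Proof}. Put $V_{-1}=\{0\}$, and let $P_j$ be the orthogonal
projection onto $V_j\cap V_{j-1}^\perp$. For $w=\hat y-y$, the
hypothesis gives $w=\sum_{j\ge0}P_jw$ and
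$|P_jw|_n\le\dist_n(w,V_{j-1})\le2^{1-j}(\delta+|w|_n)$. Since $\hat y$
fits the data at least as well as $y$,
\[
|w|_n^2\le2\langle\varepsilon,w\rangle_n
=2\sum_{j\ge0}\langle P_j\varepsilon,P_jw\rangle_n
\le2Z\,(\delta+|w|_n),\qquad
Z:=\sum_{j\ge0}2^{1-j}|P_j\varepsilon|_n.
\]
Hence $|w|_n\le\delta+2Z$. Now
$\E|P_j\varepsilon|_n^2=\operatorname{rank}(P_j)/T\le2^jd/T$, so
Minkowski's inequality gives
$(\E Z^2)^{1/2}\le\sum_j2^{1-j/2}\sqrt{d/T}\le7\sqrt{d/T}$. Therefore
$\E|w|_n^2\le2\delta^2+8\E Z^2\le2\delta^2+400\,d/T$. $\square$

\subsection{Lemma 3.1}\label{pf:non}

\textbf{Proof}. On a cell with left endpoint $x_0$, write $x=x_0+t/6$,
so that $0\le t\le1/N$, and put $\eta(t)=y(x_0+t/6)$. Let $\tilde f$ be
the Taylor polynomial of $f$ of degree $s-2$ at $(x_0,y(x_0))$, and put
$F(t,\xi)=\frac16\tilde f(x_0+t/6,\xi)$. Comparison with the
exponential series gives, for complex $t$ and $\xi$,
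\begin{equation}
|F|,\ |\partial_\xi F|\le\tfrac16\exp\bigl(|t|/6+|\xi-y(x_0)|\bigr).\label{F}
\end{equation}
Both are thus at most $1/3$ when $|t|\le1$ and $|\xi-y(x_0)|\le1/3$.
Consider the functions $u$ that are continuous on the closed unit disc,
holomorphic inside it, and satisfy $|u-y(x_0)|\le1/3$. The Picard map
$u\mapsto y(x_0)+\int_0^tF(\tau,u(\tau))\,d\tau$ is a contraction of
this set. Its fixed point is real on the real axis and satisfies
\begin{equation}
u'=F(t,u),\qquad u(0)=y(x_0),\qquad |u(t)-u(0)|\le\tfrac13\quad(|t|\le1).\label{u}
\end{equation}

The derivatives of $f$ of order $s-2$ are $1$-Lipschitz for the
$l_1$-norm, and $|x-x_0|+|y(x)-y(x_0)|\le t/3$. So Taylor's theorem
gives $|\eta'-F(t,\eta)|\le\frac16(t/3)^{s-1}/(s-1)!$. On integrating,
we see that $M=\max_{[0,t]}|\eta-u|$ satisfies
$M\le\frac12(t/3)^s/s!+M/3$. As $s!\ge(s/3)^s$, it follows that, for
any $N\ge1$,
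\begin{equation}
|\eta(t)-u(t)|\le(t/s)^s\le(sN)^{-s}\qquad\text{on the cell}.\label{close}
\end{equation}

By (\ref{u}) and Cauchy's estimate, the nonconstant Taylor coefficients
of $u$ have modulus at most $1/3$. For $N\ge s\ge2$, discarding the
terms of degree at least $2s$ therefore changes $u$ on the cell by at
most $\frac13N^{-2s}/(1-1/N)\le(sN)^{-s}$. $\square$

\subsection{Lemma 3.2}\label{pf:aut}

\textbf{Proof}. Fix a cell. Let $u$ and $v$ be the functions
constructed in (\ref{u}) for $y$ and $z$. They solve $u'=F(u)$ and
$v'=G(v)$, where $F$ and $G$ are polynomials of degree at most $s-2$.
Put $h=v-u$ and $p=G-F$, and let $\|\cdot\|_r$ denote the maximum
modulus on $|t|\le r$. We claim that
\begin{equation}
\|h\|_1\le e^{4s}\|h\|_{1/4}.\label{doubling}
\end{equation}

If $|h(0)|\ge1$, then $\|h\|_1\le|h(0)|+2/3$ and the claim is clear.
Otherwise $u$ and $v$ stay within $4/3$ of $z(x_0)$, where $|G'|\le3/4$
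by (\ref{F}). Hence $|h'-p(u)|=|G(v)-G(u)|\le\frac34|h|$. Integration
and Cauchy's estimate give, respectively,
\begin{equation}
\|h\|_1\le4|h(0)|+4\|p\circ u\|_1,\qquad
\|p\circ u\|_{1/8}\le9\|h\|_{1/4}.\label{two}
\end{equation}
Put $\lambda=u'(0)$. From $u''=F'(u)u'$ and $|F'(u)|\le1/3$ we get
$|u'-\lambda|\le(e^{1/3}-1)|\lambda|$, and so
$|u(t)-u(0)-\lambda t|\le\frac25|\lambda t|$. Thus $u$ maps the unit
disc into the disc of radius $3|\lambda|/2$ about $u(0)$. By Rouch\'e's
theorem (trivially, if $\lambda=0$), the image of $|t|\le1/8$ contains
the concentric disc of radius $|\lambda|/16$. Enlarging a disc by the
factor $24$ multiplies the maximum modulus of a polynomial of degree
$k$ by at most $24^k$. Therefore
$\|p\circ u\|_1\le24^{s-2}\|p\circ u\|_{1/8}$. With (\ref{two}) this
proves (\ref{doubling}), since $4+36\cdot24^{s-2}\le e^{4s}$.

Lemma B.1 with $K=4s$ now gives a polynomial $Q$ of degree at most
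$88s$ such that $|h-Q|\le|h|/N$ on the cell. There we also have
$|w-h|\le2(sN)^{-s}$ by (\ref{close}), where $w$ is regarded as a
function of $t$. Hence $|w-Q|\le4(sN)^{-s}+|w|/N$. $\square$

\subsection{Lemma 3.3}\label{pf:sep}

\textbf{Proof}. Fix a block. Using every other subinterval of
$[1/4,3/4]$, choose $t_1<\dots<t_s$ at which $|\varphi|\le A$. Then
$|t_i-t_j|\ge|i-j|/(4s)$ and $|q(t_i)|\le6^sA$. For complex $|t|\le2$,
Lagrange interpolation gives
\[
|q(t)|\le6^sA\sum_{i=1}^s\frac{(12s)^{s-1}}{(i-1)!\,(s-i)!}
=6^sA\,\frac{(24s)^{s-1}}{(s-1)!}\le(144e)^sA.
\]
So $|t^s(1-t)^sq(t)|\le C_1^sA$ for $|t|\le2$. Cauchy's estimate and
rescaling yield
$|\varphi^{(k)}|\le k!\,(N/\alpha)^kC_1^sA\le A(C_1sN/\alpha)^s$ for
$k\le s$.

The derivatives of order less than $s$ vanish at the ends of each
block. If the last bound is at most $1$, it follows that
$f(x,\xi)=\varphi'(x)$ belongs to $\mathcal F$. Since $\varphi(0)=0$,
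we get $\varphi\in\Y$. $\square$

\subsection{Theorem 3.1}\label{pf:main}

\textbf{Proof}. \textbf{Claim (a)}. Take
$N=\max\{s,\lceil m/s\rceil\}$ and $V_j=V(2^jN,2s)$. By Lemma 3.1,
applied to $y$ and to $z$, Lemma 2.1 holds with $\delta=4m^{-s}$ and
$d=12sN\precsim s^2+m$. Finally, $\delta^2=16m/T$.

\head{Claim (b)}. Take $N=\max\{4,\lceil m/s\rceil\}$ and
$V_j=V(2^jN,90s)$. By Lemma 3.2, Lemma 2.1 holds with the same $\delta$
and with $d=540sN\precsim s+m$.

\head{Claim (c)}. Put $N=\lfloor\kappa m/s\rfloor$, where
$\kappa\le1/4$ is a small constant, and suppose first that $N\ge1$.
Each of the $4sN\le m$ subintervals in Lemma 3.3 contains
$\succsim n/(sN)$ design points. So for $\varphi\in E_N$, each contains
a point where $|\varphi|\precsim\sqrt m\,|\varphi|_n$. In particular,
by Lemma 3.3 with $k=0$, $|\cdot|_n$ is a norm on $E_N$. Choose an
orthonormal basis $e_1,\dots,e_{sN}$ with $s$ elements supported on
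each block, and put
\[
\varphi_\theta=T^{-1/2}\sum_i\theta_ie_i,\qquad\theta\in\{-1,1\}^{sN}.
\]
The part of $\varphi_\theta$ on one block has norm $\sqrt{s/T}$. So
Lemma 3.3 applies with $A\precsim\sqrt{sm/T}=\sqrt s\,m^{-s}$. Since
$(\alpha/(C_1sN))^s\ge(\alpha/(C_1\kappa))^sm^{-s}$, a small $\kappa$,
independent of $s$, ensures that every $\varphi_\theta$ lies in $\Y$.

Let $y=\varphi_\theta$ with $\theta$ uniformly distributed. The
statistics $\sqrt T\langle Y,e_i\rangle_n$ are sufficient, and given
$\theta$ they are independent with laws $\mathcal N(\theta_i,1)$. So
any guess of $\theta_i$ is wrong with probability at least $\Phi(-1)$,
where $\Phi$ is the standard normal distribution function. Apply this
to the sign of $\tilde\theta_i=\sqrt T\langle\tilde y,e_i\rangle_n$. By
Bessel's inequality,
\[
\E|\tilde y-\varphi_\theta|_n^2
\ge\frac1T\sum_i\E(\tilde\theta_i-\theta_i)^2
\ge\Phi(-1)\frac{sN}T\succsim\frac mT.
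\]

If $N=0$, then $s^2\precsim m<s/\kappa$, so $s$, $m$ and $T$ are all
$\asymp1$. Use instead the two solutions $y(x)=\pm x$. The design
condition on $(\alpha/2,\alpha]$ gives $|x|_n\asymp1$, and the same
testing argument bounds the risk below by
$|x|_n^2\,\Phi(-\sqrt T|x|_n)\succsim m/T$. $\square$

\subsection{Corollary 3.1}\label{pf:cover}

\textbf{Proof}. We use the volume bounds for a $d$-dimensional normed
space: the least number of balls of radius $r$ that cover a ball of
radius $R$ lies between $(R/r)^d$ and $(1+2R/r)^d$.

Put $r_j=\max\{2(2^js^2)^{-s},\delta/4\}$ and $d_j=12\cdot2^js^2$. By
Lemma 3.1, $\Y$ lies within $r_j$ of a space of dimension $d_j$.
Covering the approximants by balls of radius $r_j$, we can split any
subset of $\Y$ of diameter at most $\Delta$ into at most
$(5+2\Delta/r_j)^{d_j}$ sets of diameter at most $4r_j$. Start with
$\Y$ or $\Y^a$ and $\Delta=2\overline C$. Split successively for
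$j=0,\dots,J$, where $J$ is the first index with $r_J=\delta/4$. One
point from each final set forms a $\delta$-cover. Step $0$ contributes
$\precsim s^2\log(2+\overline C/\delta)$ to the logarithm of its size.
Step $j\ge1$ contributes $\precsim sd_j$, because $r_{j-1}\le2^sr_j$.
If $J\ge1$, its minimality gives
$\sum_{j\le J}d_j\precsim\delta^{-1/s}$. This proves the upper bound.

For the lower bound, take
$N=\lfloor\alpha\delta^{-1/s}/(4C_1s)\rfloor\ge1$. By Lemma 3.3, $\Y$
contains the ball of radius $4^s\delta$ in $E_N$, for the supremum
norm. A $\delta$-cover of $\Y$ yields a cover of this ball by at most
as many balls of radius $2\delta$ centered in $E_N$. Hence
$\log N_\infty(\delta,\Y)\ge sN\log(4^s/2)\succsim\alpha s\delta^{-1/s}$.
$\square$

\section{A supporting lemma and its proof}

\textbf{Lemma B.1} (relative polynomial approximation). \textit{Let $h$
be continuous on the closed unit disc, holomorphic inside it, and real
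on the real axis. Suppose that $\|h\|_1\le e^K\|h\|_{1/4}$ for an
integer $K\ge1$. Then some real polynomial $Q$ of degree at most $22K$
satisfies $|h(t)-Q(t)|\le t\,|h(t)|$ for $0\le t\le1/4$.}

\head{Proof}. We may assume that $\|h\|_1=1$. Choose $|t_0|\le1/4$ with
$|h(t_0)|\ge e^{-K}$. Let $a_1,\dots,a_k$ be the zeros of $h$ in
$|t|<1/2$, with multiplicity, and write
\[
h(t)=g(t)\prod_{i=1}^k\frac{t-a_i}{1-\bar a_it}=U(t)\prod_{i=1}^k(t-a_i).
\]
The maximum principle gives $|g|\le1$. Each fraction has modulus at
most $6/7$ at $t_0$, so $k\le7K$ and $|g(t_0)|\ge e^{-K}$. The function
$-\log|g|$ is nonnegative and harmonic in $|t|<1/2$, so Harnack's
inequality bounds it by $9K$ on $|t|\le1/4$. Consequently $|U|\le2^k$
on the unit disc, and $|U|\ge2^{-k}e^{-9K}$ on $|t|\le1/4$.

Let $U_*$ be the Taylor polynomial of $U$ at $0$ of degree $15K$. For
$0\le t\le1/4$, Cauchy's estimate gives
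\[
|U(t)-U_*(t)|\le2^{k+1}4^{-15K}\,t\le2^{-k}e^{-9K}\,t\le t\,|U(t)|.
\]
Multiply by $\prod_i|t-a_i|$, and let $Q$ be obtained from
$U_*(t)\prod_i(t-a_i)$ by taking the real parts of its coefficients.
$\square$

\end{document}
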